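\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Optimization of sequences in CDMA systems with unequal powers and non-Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For users of equal power, replica analysis predicts that Welch bound equality sequences are the best orthogonally invariant spreading sequences for every input distribution. We study rigorously the large-system design problem for finitely many classes of users, each with its own power and input distribution. We admit all random sequences that are invariant under rotations within groups of like users, where the groups may grow arbitrarily slowly. The problem turns out to be equivalent to one with Gaussian inputs and a least favorable fading. We obtain a single-letter upper bound on the mutual information, and attain it at all powers if the inputs are log-concave, or if every class has at least as many users as there are chips. For log-concave inputs, the Viswanath--Anantharam sequences are optimal once they are built for certain effective powers. For two classes we find the optimum with arbitrary inputs. Finally, the invariance assumption cannot be removed even for binary inputs: for suitable three power levels, a deterministic set of sequences beats every such ensemble.
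\end{abstract}

\end{frontmatter}

\section{Introduction}

The users of a wireless system seldom reach the receiver with the same power, and their symbols are seldom Gaussian. In code-division multiple access (CDMA), the designer controls the interference among them by choosing their spreading sequences. One would like to know which choice maximizes the mutual information between the inputs and the output when both features are present.

For Gaussian inputs the answer is classical. Rupf and Massey~\cite{RM} showed that Welch bound equality (WBE) sequences are optimal for equal powers. Viswanath and Anantharam~\cite{VA} solved the problem for unequal powers, and Luo {\it et al.}~\cite{LUE} treated asynchronous users.

For non-Gaussian inputs, small systems have been optimized numerically~\cite{HK}, and large systems have been analyzed with the replica method~\cite{Tanaka,GV,TUK}. Kitagawa and Tanaka~\cite{KT} turned that method into a design tool. They found that, for equal powers, WBE sequences are optimal among orthogonally invariant ensembles whatever the input distribution is. They left open the same question for more general systems, in particular for unequal powers. The replica formula they use has been proved for matrices with a Gaussian factor~\cite{BMMK} and under a high-temperature condition~\cite{LFSW}. A replica formula for several independently rotated users was recently derived in~\cite{CYFCL}.

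In this paper we take up the question of~\cite{KT}, without using the replica method. We consider finitely many classes of users, and spreading sequences that are invariant under rotations within growing groups of like users. Our results are as follows.
\begin{itemize}
\item For any linear channel model and any family of designs of bounded power that is closed under time sharing, the design problem reduces to one with Gaussian inputs and a least favorable fading. For log-concave inputs this fading is a deterministic change of the powers (Theorem~\ref{th:transfer}).
\item For synchronous CDMA we give a single-letter upper bound, valid for all inputs and powers. We construct sequences attaining it when the inputs are log-concave, when they are bounded and the powers are low, and, for arbitrary inputs, when every class has at least as many users as there are chips (Theorem~\ref{th:main}). For two classes we find the optimum without any of these conditions (Proposition~\ref{pr:two}).
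\item For binary inputs with suitable three power levels, a deterministic set of sequences is strictly better than all the ensembles considered (Theorem~\ref{th:pair}).
\end{itemize}

\section{Problem}

We consider the real-valued synchronous channel with $K$ users and $L$ chips,
\begin{equation}
\bm y=\sum_{k=1}^K\sqrt{p_k}\,\bm s_kx_k+\bm n,\qquad \bm n\sim\mathcal N(0,I_L).
\label{eq:model}
\end{equation}
The inputs $x_k$ are independent, with mean zero and variance one. The users form $M$ classes. Class $c$ has $K_c=w_cK$ users, who share a power $p_c>0$ and an input distribution. We write $S=(\bm s_1,\ldots,\bm s_K)$, and $S_c$ for the columns of class $c$. In the large-system limit, $K\to\infty$ while $M$, the powers, the input distributions, the fractions $w_c>0$ and the load $\beta=K/L>1$ stay fixed. Logarithms are natural.

With Gaussian inputs, the optimal sequences are the following~\cite{VA}. The strongest users, called oversized, receive sequences orthogonal to all others. The remaining users receive generalized WBE sequences, for which $\sum p_k\bm s_k\bm s_k^T$ is a multiple of the identity on the remaining subspace.

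Unlike WBE sequences for equal powers, these sequences can be very poor for other inputs. Take $(1-\epsilon)L$ very strong binary users and $NL$ binary users of power $P/N$. The design of~\cite{VA} yields at most $\log2+(\epsilon/2)\log(1+P/\epsilon)$ per chip. Placing $N$ weak users on every chip yields at least $\frac12\log(1+P)-o(1)$ as $N\to\infty$. The ratio of the two values is unbounded, so the optimal design must depend on the inputs.

Full orthogonal invariance would prevent the designer from treating the classes differently, and we therefore relax it. We call an ensemble {\it locally invariant} if $\Tr S_c^TS_c=K_c$ for every $c$ and the following holds. Each class is partitioned into groups, the size of the smallest group tends to infinity, and $SO$ has the same law as $S$ whenever $O$ is block diagonal with one rotation for each group. The groups may grow arbitrarily slowly, and the structure across groups is arbitrary. For example, any matrix with the right traces becomes locally invariant when multiplied by independent Haar rotations. A class may also consist of the symbols of a single user who rotates them before transmission. Our object is
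\begin{equation}
C^{\mathrm{opt}}=\sup\ \limsup_{K\to\infty}\frac1KI(\bm x;\bm y|S),
\end{equation}
where the supremum is over locally invariant ensembles.

As in~\cite{KT}, the normalization is imposed on traces. This is harmless for the optimal designs. Write $\mathcal I(\bm\xi)=I(\bm\xi;\bm\xi+\bm n)$. Split the noise into parts of variances $1-a$ and $a$, and let the receiver observe $\bm\xi'$ and $\bm\xi-\bm\xi'$ separately. This gives
\begin{equation}
\mathcal I(\bm\xi)\le\mathcal I(\bm\xi')+\frac{a\,\E|\bm\xi'|^2}{2(1-a)}+\frac{\E|\bm\xi-\bm\xi'|^2}{2a},\qquad0<a<1.
\label{eq:cont}
\end{equation}
Each optimal ensemble below is a matrix of bounded norm multiplied by one Haar rotation per class. Hence $\E(|\bm s_k|-1)^2=O(1/K)$, and by~\eqref{eq:cont} rescaling all sequences to unit length changes the mutual information by $o(K)$.

\section{Analysis}

\subsection{Evaluation of average mutual information via Gaussian replacement}

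Let $i(\theta)$ and $\mathcal E(\theta)$ be the mutual information and the minimum mean-square error of the scalar channel $u=\sqrt\theta x+n$. They satisfy $i'=\mathcal E/2$ and $\mathcal E'=-\E\{\Var(x|u)^2\}\le-\mathcal E^2$~\cite{GWSV}. We define
\begin{equation}
v(\theta)=\frac{\mathcal E(\theta)}{1-\theta\mathcal E(\theta)},\qquad
j(\theta)=\frac{\theta}{1+\theta v(\theta)}=\theta\{1-\theta\mathcal E(\theta)\}.
\end{equation}
Since $1/v=1/\mathcal E-\theta$, the function $v(\theta)$ is positive and nonincreasing, with $v(0)=1$. The function $j(\theta)$ is strictly increasing, and is the Fisher information of $x+n/\sqrt\theta$. We also define
\begin{equation}
\phi(v)=\sup_{\theta\ge0}\Big\{i(\theta)-\frac12\log(1+\theta v)\Big\}\in[0,\infty],\qquad0\le v\le1 .
\label{eq:phi}
\end{equation}
The derivative of the expression in braces has the sign of $v(\theta)-v$. Therefore
\begin{equation}
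\phi(v(\theta))=i(\theta)-\frac12\log(1+\theta v(\theta)),\qquad\phi(1)=0 .
\label{eq:phi2}
\end{equation}
A subscript $c$ on any of these functions refers to the input of class $c$.

Let $A=(A_1,\ldots,A_M)$ be a deterministic matrix with any number of rows, where $A_c$ has $K_c$ columns. In the model~\eqref{eq:model}, $A_c=\sqrt{p_c}S_c$. For $\bm v\in[0,1]^M$ we put
\begin{equation}
g_A(\bm v)=\frac1{2K}\log\det\Big(I+\sum_cv_cA_cA_c^T\Big),\qquad
\Phi(\bm v)=\sum_cw_c\phi_c(v_c).
\end{equation}
Thus $g_A(\bm v)$ is the mutual information per user for Gaussian inputs of variances $v_c$. Our tool is the following formula, which is proved in the appendix.

\begin{proposition}\label{pr:formula}
Let $O$ be block diagonal, with independent Haar rotations on groups of like users whose smallest size tends to infinity. For every fixed $P$, uniformly over $\|A\|_F^2\le PK$,
\begin{equation}
\frac1KI(\bm x;AO\bm x+\bm n|O)\le\min_{\bm v\in[0,1]^M}\{\Phi(\bm v)+g_A(\bm v)\}+o(1).
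\label{eq:formula}
\end{equation}
If the groups are the classes, then equality holds. If $A^TA\preceq BI$, the minimum is attained at a point $v_c=v_c(\theta_c)$ with $0\le\theta_c\le B$.
\end{proposition}

The right-hand side is a form of the expectation-consistent approximation~\cite{OW}, and corresponds to the predictions in~\cite{TUK,KT,CYFCL,Reeves}. What matters for design is that the inputs enter only through $\Phi$, and the sequences only through $g_A$.

\subsection{Reduction to a design problem with Gaussian inputs}

Let $\mathcal A$ be a nonempty family of matrices with class fractions $w_c$ and $\|A\|_F^2\le PK$. We assume that it is closed under direct sums, that is, different designs may be used in different time intervals. Colored noise, multipath and asynchronism can all be absorbed in $\mathcal A$. Let $C(\mathcal A)$ be the limit superior of the best mutual information per user over $\mathcal A$, with one Haar rotation per class. By Proposition~\ref{pr:formula}, smaller groups of growing size cannot do better.

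The functions $g_A$ are uniformly Lipschitz, and a direct sum averages them. Their closure $\mathcal G$ in the uniform norm is therefore compact and convex, and
\[
C(\mathcal A)=\max_{g\in\mathcal G}\min_{\bm v}(\Phi+g)=\max_{g\in\mathcal G}\min_\Pi\int(\Phi+g)\,\dd\Pi,
\]
where $\Pi$ runs over probability measures on $[0,1]^M$. Since $\Phi(1,\ldots,1)=0$ and $0\le g\le P/2$, we may cap $\Phi$ at $P$. The integral is then finite, affine in each argument and lower semicontinuous in $\Pi$. The minimax theorem~\cite{Fan} provides a saddle point $(g^*,\Pi^*)$. The measure $\Pi^*$ is carried by the minimizers of $\Phi+g^*$, where the cap is inactive.

Suppose now that the inputs have log-concave densities. Then $\Var(x|u)\le1/\theta$ by the Brascamp--Lieb inequality~\cite{BL}, so that
\begin{equation}
(\theta\mathcal E)'=\E\{\Var(x|u)-\theta\Var(x|u)^2\}\ge0 .
\label{eq:regular}
\end{equation}
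Hence $i$ is convex in $\log\theta$. Writing
\begin{equation}
\phi(v)=\sup_{\lambda>0}\Big\{i(\lambda/v)-\frac12\log(1+\lambda)\Big\},
\label{eq:phi3}
\end{equation}
we see that $\phi$ is convex in $\log v$. It also grows at least like a positive multiple of $\log(1/v)$ as $v\to0$, so $\log v_c$ is $\Pi^*$-integrable. Each $g\in\mathcal G$ is convex in $(\log v_c)_c$ as well, because the determinant is a polynomial in $\bm v$ with nonnegative coefficients. By Jensen's inequality, $\Pi^*$ may be replaced by the point mass at $v_c^*=\exp\int\log v_c\,\dd\Pi^*$. We have proved the following.

\begin{theorem}\label{th:transfer}
For a family $\mathcal A$ as above and arbitrary inputs of unit variance,
\begin{equation}
C(\mathcal A)=\min_\Pi\Big\{\int\Phi\,\dd\Pi+\sup_{A\in\mathcal A}\int g_A\,\dd\Pi\Big\}.
\end{equation}
Every asymptotically optimal design is thus asymptotically optimal for Gaussian inputs whose powers fade according to a minimizer $\Pi^*$. If the inputs are log-concave, $\Pi^*$ can be taken to be a point mass.
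\end{theorem}

\subsection{Optimizing spreading sequences}

We return to the model~\eqref{eq:model}. Put $D(\eta)=(\eta-1-\log\eta)/2$, and define
\begin{align}
V_c(\eta)&=\max_{\eta\le e\le1}\{i_c(p_ce)-D(\eta/e)\},\label{eq:V}\\
C^*&=\min_{0<\eta\le1}\Big\{\frac{D(\eta)}\beta+\sum_cw_cV_c(\eta)\Big\}.\label{eq:Cstar}
\end{align}
Fixing $e=\eta$ in~\eqref{eq:V} would give the formula of Guo and Verd\'u~\cite{GV} for i.i.d.\ sequences. We shall show that $C^{\mathrm{opt}}\le C^*$, and then construct sequences attaining $C^*$.

\paragraph{Upper bound}
Fix $\eta\in(0,1]$ and let
\[
\psi(q)=\begin{cases}\eta q/2,&0\le q\le1/\eta-1,\\ \frac12\log(1+q)-D(\eta),&q\ge1/\eta-1.\end{cases}
\]
This function is concave and satisfies $0\le\psi(q)\le\eta q/2$ and $\frac12\log(1+q)\le D(\eta)+\psi(q)$. Apply the last inequality to the $L$ eigenvalues of $\sum_cv_cp_cS_cS_c^T$. Its nonzero eigenvalues are those of the Gram matrix $Q$ of the vectors $\sqrt{v_cp_c}\,\bm s_k$. Concavity gives $\Tr\psi(Q)\le\sum_k\psi(Q_{kk})\le\sum_cK_c\psi(p_cv_c)$. Consequently, every admissible $S$ satisfies
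\begin{equation}
g_A(\bm v)\le\frac{D(\eta)}\beta+\sum_cw_c\psi(p_cv_c).
\label{eq:gauss}
\end{equation}

We next show, omitting the subscript $c$, that
\begin{equation}
V(\eta)=\min_{0\le v\le1}\{\phi(v)+\psi(pv)\}.
\label{eq:dual}
\end{equation}
For $\eta\le e\le1$ we have $\frac12\log(1+eq)\le D(\eta/e)+\psi(q)$. Indeed, this is a tangent-line inequality for $q\le1/\eta-1$, and beyond that point the right-hand side has the larger derivative. Taking $\theta=pe$ in~\eqref{eq:phi} gives $\phi(v)+\psi(pv)\ge V(\eta)$ for every $v$.

For the reverse inequality, write $\theta=pe$. The derivative of $i(\theta)-D(p\eta/\theta)$ is $\{p\eta-j(\theta)\}/(2\theta^2)$, and $j(p\eta)<p\eta$. So the maximizer in~\eqref{eq:V} is unique. With $v=v(\theta)$ at the maximizer, there are two cases:
\begin{align}
p\mathcal E(p)\ge1-\eta:&\quad e=1,\quad pv\ge1/\eta-1;\label{eq:over}\\
p\mathcal E(p)<1-\eta:&\quad j(\theta)=p\eta,\quad1+\theta v=e/\eta,\quad pv=1/\eta-1/e.\label{eq:under}
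\end{align}
In both cases~\eqref{eq:phi2} gives $\phi(v)+\psi(pv)=i(\theta)-D(\eta/e)$, which proves~\eqref{eq:dual}.

A locally invariant $S$ has the law of $SO$ with independent Haar blocks. Conditioning on $S$ and combining~\eqref{eq:formula}, \eqref{eq:gauss} and~\eqref{eq:dual}, we obtain $C^{\mathrm{opt}}\le C^*$.

\paragraph{Allocation of chips}
From now on $\eta$ is a minimizer in~\eqref{eq:Cstar}. One exists because the objective diverges as $\eta\to0$. Near $\eta=1$ all classes are in case~\eqref{eq:over}, and the objective is a constant plus $(1/\beta-1)D(\eta)$. Hence $\eta<1$. Let $e_c$ be the maximizer in~\eqref{eq:V}, and put
\begin{equation}
\theta_c=p_ce_c,\qquad q_c=p_cv_c(\theta_c),\qquad\alpha_c=\frac{1-\eta/e_c}{1-\eta}\in(0,1].
\label{eq:alloc}
\end{equation}
We call $q_c$ the {\it effective power}, and call a class oversized if it is in case~\eqref{eq:over}. Since the maximizer is unique and exceeds $\eta$, the envelope theorem gives $V_c'(\eta)=-\alpha_cD'(\eta)$. Stationarity in $\eta$ then reads
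\begin{equation}
\sum_c\alpha_cK_c=L.
\label{eq:chips}
\end{equation}
Note also that $q_c=\alpha_c(1/\eta-1)$ for a class that is not oversized.

\paragraph{Separate bands}
By~\eqref{eq:chips} we can give class $c$ its own $\lfloor\alpha_cK_c\rfloor$ chips, on which it uses Haar-rotated WBE sequences. By Proposition~\ref{pr:formula}, its mutual information per user tends to the minimum over $\theta\ge0$ of
\[
U(\theta)=\phi_c(v_c(\theta))+\frac{\alpha_c}2\log\Big(1+\frac{p_cv_c(\theta)}{\alpha_c}\Big).
\]
From~\eqref{eq:phi2},
\[
U'(\theta)=\frac{v_c'(\theta)}2\Big\{\frac1{1/p_c+v_c(\theta)/\alpha_c}-\frac1{1/\theta+v_c(\theta)}\Big\},
\]
which is a nonnegative multiple of
\begin{equation}
\theta/p_c+(1/\alpha_c-1)\,\theta v_c(\theta)-1.
\label{eq:sign}
\end{equation}
By~\eqref{eq:over} and~\eqref{eq:under}, this expression vanishes at $\theta_c$, and $U(\theta_c)=V_c(\eta)+\alpha_cD(\eta)$. It is nonnegative for $\theta\ge p_c$. If $\theta\mathcal E_c(\theta)$ is nondecreasing on $[0,p_c]$, then so is~\eqref{eq:sign}, and $\theta_c$ minimizes $U$. Summing over the classes and using~\eqref{eq:chips}, we obtain the value $C^*$.

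\paragraph{Generalized WBE sequences for the effective powers}
Give the oversized users orthonormal sequences. On the orthogonal complement, let the other classes satisfy $\sum_cq_cS_cS_c^T=(1/\eta-1)I$; the traces agree by~\eqref{eq:chips}. These are the sequences of~\cite{VA} for the powers $q_c$. At $v_c^*=v_c(\theta_c)$ they give equality in~\eqref{eq:gauss}. At the same point, $\partial g_A/\partial\log v_c$ equals $w_cq_c/\{2(1+q_c)\}$ for an oversized class and $w_c\eta q_c/2$ otherwise. Both values equal $w_c\theta_c\mathcal E_c(\theta_c)/2$.

If the inputs are log-concave, \eqref{eq:phi3} shows that $-\theta_c\mathcal E_c(\theta_c)/2$ is a subgradient of $\phi_c$ with respect to $\log v_c$ at $v_c^*$. By convexity, $\bm v^*$ minimizes $\Phi+g_A$. After a Haar rotation of each class, these sequences therefore attain $C^*$.

\paragraph{Superposed WBE sequences}
If $K_c\ge L$ for all $c$, we can take $S_cS_c^T=(K_c/L)I$ for every class. Then
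\[
g_A(\bm v)=\frac1{2\beta}\log\Big(1+\beta\sum_cw_cp_cv_c\Big)
=\min_{0<\eta'\le1}\Big\{\frac{D(\eta')}\beta+\sum_cw_c\frac{\eta'p_cv_c}2\Big\}.
\]
By~\eqref{eq:dual} at $\eta'$, we have $\phi_c(v)+\eta'p_cv/2\ge V_c(\eta')$. Thus $\min(\Phi+g_A)\ge C^*$ for arbitrary inputs.

The next theorem collects these results.

\begin{theorem}\label{th:main}
For all powers, all inputs of unit variance and all $\beta>1$, one has $C^{\mathrm{opt}}\le C^*$. Equality holds in each of the following cases, and is attained by the stated sequences after an independent Haar rotation of each class.
\begin{enumerate}
\item[(a)] The inputs are log-concave. The Viswanath--Anantharam sequences for the effective powers $q_c$ are optimal.
\item[(b)] $\theta\mathcal E_c(\theta)$ is nondecreasing on $[0,p_c]$ for every $c$. WBE sequences on separate bands of $\lfloor\alpha_cK_c\rfloor$ chips are optimal.
\item[(c)] $K_c\ge L$ for every $c$, with arbitrary inputs. It is optimal for every class to use WBE sequences on all $L$ chips.
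\end{enumerate}
\end{theorem}

By~\eqref{eq:regular}, case (b) includes log-concave inputs, and also inputs with $p_cx^2\le1$ almost surely. For Gaussian inputs $q_c=p_c$, and we recover~\cite{VA}. For $M=1$, case (c) is the conclusion of~\cite{KT}, and the vanishing of~\eqref{eq:sign} is their saddle-point equation. In general, \eqref{eq:over} shows that oversized users are selected by $p\mathcal E(p)$, their residual interference power, and not by $p$. For a finite alphabet this quantity tends to zero as $p\to\infty$, which explains the example in Section~2.

For two classes no condition is needed. Let $\lambda_{c,1}\ge\cdots\ge\lambda_{c,L}$ be the eigenvalues of $p_cS_cS_c^T$, of which at most $L_c=\min(K_c,L)$ are nonzero. Fiedler's inequality~\cite{Fiedler} bounds the determinant of a sum of two positive semidefinite matrices by the product obtained on pairing their eigenvalues in opposite orders. Hence, simultaneously for all $\bm v$,
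\[
g_A(\bm v)\le\frac1{2K}\sum_{l=1}^L\log(1+v_1\lambda_{1,l}+v_2\lambda_{2,L+1-l}).
\]
Class 1 contributes only to the first $L_1$ terms, and class 2 only to the last $L_2$. By concavity, the sum does not decrease if the eigenvalues are averaged over the overlap and over each of the two remaining intervals. The averaged values are realized by diagonal matrices $S_cS_c^T$ of rank at most $K_c$. Proposition~\ref{pr:formula} now gives the following.

\begin{proposition}\label{pr:two}
Let $M=2$, with arbitrary inputs and powers. Put $\ell_1=1-L_2/L$, $\ell_2=1-L_1/L$, $\ell_0=1-\ell_1-\ell_2$ and $P_c=\beta w_cp_c$. Then
\begin{multline*}
C^{\mathrm{opt}}=\max_{\bm\tau\in[0,1]^2}\min_{\bm v\in[0,1]^2}\bigg\{\Phi(\bm v)
+\frac{\ell_0}{2\beta}\log\Big(1+\frac{\tau_1P_1v_1+\tau_2P_2v_2}{\ell_0}\Big)\\
+\sum_{c=1}^2\frac{\ell_c}{2\beta}\log\Big(1+\frac{(1-\tau_c)P_cv_c}{\ell_c}\Big)\bigg\}.
\end{multline*}
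If $\ell_c=0$, the corresponding term is omitted and $\tau_c=1$. An optimal design has one shared band, which carries a fraction $\tau_c$ of the power of class $c$, and a private band of $\ell_cL$ chips for class $c$.
\end{proposition}

\subsection{Sequences that are not locally invariant}

We finally show that a designer can exceed $C^*$ by correlating individual users of different powers. The gain comes from non-Gaussian terms of opposite signs. This is in the spirit of the perturbation arguments of Abbe and Zheng~\cite{AZ}.

Let $x_1,x_2$ be uniform on $\{\pm1\}$. Fix $\theta_1,\theta_2>0$, to be chosen below, and write $j_c=j(\theta_c)$. Take $0<\eta<\min_c(j_c/\theta_c)$ and $p_c=j_c/\eta$, so that $p_c>\theta_c$. On $L=2$ chips, give the two users the columns of a matrix $S_r$. These have unit length and inner product $-r$, and depend continuously on $r$ with $S_0=I$. Define
\[
\Xi_r=\diag(j_c/\theta_c)+(S_r^TS_r)^{-1}-I,\qquad W_r=\eta^{-1}S_r\Xi_rS_r^T-I.
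\]
For small $r$ the matrix $W_r$ is positive definite. Its trace $P_3=\sum_c(p_c/\theta_c-1)$ does not depend on $r$. We add a third signal, which for the moment is Gaussian with covariance $W_r$, and denote the total mutual information by $I_r$. At $r=0$,
\begin{equation}
I_0=\sum_{c=1}^2\Big\{i(\theta_c)+\frac12\log\frac{p_c}{\theta_c}\Big\}
=2D(\eta)+V_1(\eta)+V_2(\eta)+\frac{\eta P_3}2,
\label{eq:I0}
\end{equation}
because both users are in case~\eqref{eq:under}.

The output is $\eta^{-1/2}S_r\bm u$, where $\bm u$ is $(\sqrt{j_1}x_1,\sqrt{j_2}x_2)^T$ plus Gaussian noise of covariance $\Xi_r$. The matrix $\Xi_r-\Xi_0$ has diagonal entries $\delta=r^2/(1-r^2)$ and off-diagonal entries $\gamma=r/(1-r^2)$. At $r=0$, the components $u_c$ are independent, with even densities $\pi_c$ of Fisher information one. Put
\[
F_c=\E\{((\log\pi_c)'')^2\},\qquad b_c=F_c-1=\Var\{(\log\pi_c)''\},\qquad a_c=\E\{(\log\pi_c)''''\}.
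\]
By de Bruijn's identity and its derivative, the extra variance $\delta$ increases the entropy of $u_c$ by $\delta/2-\delta^2F_c/4+O(\delta^3)$. It changes the Fisher information to $1-\delta F_c+O(\delta^2)$.

It remains to expand $I(u_1;u_2)$ in $\gamma$. The joint density solves $\partial_\gamma\pi=\partial_1\partial_2\pi$. Its ratio to the product of its marginals therefore has the expansion $1+\sum_{n\ge1}\gamma^nH_n(u_1)H_n(u_2)/n!$, where $H_n=\pi_c^{(n)}/\pi_c$. Expansion under the integral is justified because all such ratios grow at most polynomially. At $\delta=0$, integration by parts gives
\[
\E H_2^2=2F_c-a_c,\quad\E H_1H_3=-a_c,\quad\E H_1^2H_2=2(F_c-a_c),\quad\E H_1^4=3(F_c-a_c).
\]
We insert these in $(1+\varepsilon)\log(1+\varepsilon)=\varepsilon+\varepsilon^2/2-\varepsilon^3/6+\varepsilon^4/12+\cdots$. Odd orders in $\gamma$ vanish by symmetry. At order $\gamma^4$, the four moments, each multiplied over $c=1,2$, have coefficients $1/8$, $1/6$, $-1/4$ and $1/12$. The result is
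\[
I(u_1;u_2)=\frac{\gamma^2}2\{1-\delta(F_1+F_2)\}+\gamma^4\Big(\frac{F_1F_2}4+\frac{a_1a_2}{24}\Big)+O(r^6).
\]
Since $\log|\det S_r|=\frac12\log(1-r^2)$, the terms of order $r^2$ cancel, and
\begin{equation}
I_r=I_0-\frac{r^4}{24}(a_1a_2+6b_1b_2)+O(r^6).
\label{eq:quartic}
\end{equation}

Let $h=\theta_cx+\sqrt{\theta_c}\,n$ and $\nu(h)=1/\cosh^2h$. The density of $h$ is proportional to $e^{-h^2/(2\theta_c)}\cosh h$, and $u_c$ is a rescaling of $h$. Hence $(a_c,b_c)$ is a positive multiple of $(\E\nu''(h),\Var\nu(h))$. As $\theta_2\to\infty$,
\[
\int\nu''(h)\,e^{-h^2/(2\theta_2)}\cosh h\,\dd h\to\int\nu(h)\cosh h\,\dd h>0,
\]
so we can fix $\theta_2$ with $a_2>0$. As $\theta_1\to0$, the pair $(\E\nu''(h),\Var\nu(h))$ tends to $(-2,0)$. We can thus fix $\theta_1$ with $a_1a_2+6b_1b_2<0$, and then a small $r$ with $I_r>I_0$.

We now make the third signal binary too. If $W_r$ has eigenvalues $\lambda_1,\lambda_2$ and unit eigenvectors $\bm t_1,\bm t_2$, then $\bm s_\pm=(\sqrt{\lambda_1}\bm t_1\pm\sqrt{\lambda_2}\bm t_2)/\sqrt{P_3}$ are unit vectors. Assign each of them to $N$ binary users of power $p_3=P_3/(2N)$. By the central limit theorem, the sum of their signals tends to $\mathcal N(0,W_r)$ in quadratic Wasserstein distance. By~\eqref{eq:cont}, the mutual information exceeds $I_0$ for some fixed large $N$. On the other hand, \eqref{eq:dual} with $v=1$ gives $V_3(\eta)\le\eta p_3/2$, so~\eqref{eq:I0} implies $(2N+2)C^*\le I_0$. Repeating this system on disjoint pairs of chips, we arrive at the following.

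\begin{theorem}\label{th:pair}
There are three classes of equiprobable binary users, a load $\beta>1$ and a constant $\epsilon>0$ such that, for arbitrarily large $K$, some deterministic sequences of unit length achieve
\[
\frac1KI(\bm x;\bm y)\ge C^*+\epsilon\ge C^{\mathrm{opt}}+\epsilon .
\]
\end{theorem}

\section{Conclusion}

We have studied the design of spreading sequences for users with unequal powers and non-Gaussian inputs. Among locally invariant ensembles, the finding of~\cite{KT} survives in a modified form. Optimal sequences are still optimal for Gaussian inputs, but for effective powers, or in general for a least favorable fading. This leads to explicit optima for log-concave inputs, for classes that are each fully loaded, and for any two classes.

Two problems remain open. For three or more classes outside the cases of Theorem~\ref{th:main}, we have the bound $C^*$ and the characterization in Theorem~\ref{th:transfer}, but no single-letter formula. We also do not determine the optimum over all deterministic sequences, which by Theorem~\ref{th:pair} can be strictly larger even for binary inputs.

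\appendix
\section{Details of the evaluation}

We prove Proposition~\ref{pr:formula} by replacing one group at a time with Gaussian inputs. The argument combines integration by parts on the rotation group, as used for random matrices in~\cite{PV}, with ideas from adaptive interpolation~\cite{BM} and from the Hamilton--Jacobi approach to inference~\cite{Mourrat,CMX}.

We use the following facts~\cite{PP,RPD}. Let $I(R)=I(\bm X;R^{1/2}\bm X+\bm Z)$ with standard Gaussian $\bm Z$, possibly given side information, and let $\Sigma$ be the posterior covariance of $\bm X$. Then $I$ is concave, its gradient is $\frac12\E\Sigma$, and this gradient is nonincreasing in the positive semidefinite order. Along a smooth path of positive definite matrices,
\begin{equation}
2\ddot I=\E\{\Tr(\Sigma\ddot R)-\Tr(\Sigma\dot R\Sigma\dot R)\}.
\label{eq:hess}
\end{equation}

\subsection{Replacement of one group}

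Let $\bm x\in\mathbb R^d$ have i.i.d.\ bounded entries of mean zero and variance one. Let $O$ be Haar on $SO(d)$, and let $\bm z,\bm z'$ be standard Gaussian. Let $\bm\zeta\in\mathbb R^d$ be an interference vector with $\E|\bm\zeta|^2=O(d)$, and let $\Omega$ be side information. We assume that $\bm x$, $O$, $\bm z$, $\bm z'$ and $(\bm\zeta,\Omega)$ are independent. For fixed $B>0$ put
\[
\Delta_d(v)=\frac1d\Big\{h\Big(O\bm x+\bm\zeta+\frac{\bm z}{\sqrt B}\Big|O,\Omega\Big)-h\Big(\sqrt v\bm z'+\bm\zeta+\frac{\bm z}{\sqrt B}\Big|\Omega\Big)\Big\},
\]
where $h$ is differential entropy. This is a uniformly Lipschitz function of $v$.

For a positive semidefinite $2\times2$ matrix $\sR$, consider the channel
\[
\bm Y=(\sR^{1/2}\otimes I_d)\bm X+\bm Z,\qquad\bm X=(O\bm x,\bm\zeta),
\]
and its information density $\iota_\sR=\log\{p(\bm Y|\bm X)/p(\bm Y|O,\Omega)\}$. We call the sequence of models {\it stable} if $\E|\iota_\sR-\E\iota_\sR|=o(d)$ for every $\sR$. Differentiation shows that $\iota_\sR/d$ is locally Lipschitz in $\sR^{1/2}$ in the $L^1$ norm, uniformly in $d$. So stability on a dense set implies stability uniformly on compact sets.

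\begin{proposition}\label{pr:replace}
For every $v\in[0,1]$, $\limsup\Delta_d(v)\le\phi(v)$. If the sequence is stable, then also $\liminf\max_v\{\Delta_d(v)-\phi(v)\}\ge0$.
\end{proposition}

We first assume stability. The functions $f_d(\sR)=(2/d)\E\iota_\sR$ are concave and uniformly Lipschitz. Passing to a subsequence, we may assume that $f_d\to f$ locally uniformly and that $\Delta_d\to\Delta$. Let $\Sigma^{ab}$ be the four $d\times d$ blocks of $\Sigma$, and let $\sC_{ab}=\Tr\Sigma^{ab}/d$. Then $\nabla f_d=\E\sC$.

\paragraph{Concentration}
Call $\sR\succ0$ {\it regular} if $u\mapsto f(\sR+uI)$ is differentiable at $0$. For $\|\sR'-\sR\|\le\epsilon$, monotonicity of the gradient gives
\[
\|\nabla f_d(\sR')-\nabla f_d(\sR)\|\le\Tr\{\nabla f_d(\sR-\epsilon I)-\nabla f_d(\sR+\epsilon I)\}.
\]
At a regular point, concavity makes the right-hand side vanish as $d\to\infty$ and then $\epsilon\to0$. So $f$ is differentiable there, and $\nabla f_d(\sR_d)\to\sM:=\nabla f(\sR)$ whenever $\sR_d\to\sR$. Integrating~\eqref{eq:hess} in the direction $I$, we find $u_d\in[0,d^{-1/2}]$ such that $\E\|\Sigma\|_F^2=O(d^{3/2})$ at $\sR_d=\sR+u_dI$. We work at $\sR_d$.

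Fix $\bm e\in\mathbb R^2$ and add an independent observation with matrix $\epsilon\bm e\bm e^T$. By stability, $2/d$ times the resulting increase of the information density converges in $L^1$ to $f(\sR+\epsilon\bm e\bm e^T)-f(\sR)$. Its conditional mean given $(\bm Y,O,\Omega)$ is $2/d$ times the mutual information of a Gaussian channel, and is at most $\epsilon\,\bm e^T\sC\bm e$. Letting $\epsilon\to0$, we get $\E(\bm e^T\sM\bm e-\bm e^T\sC\bm e)^+\to0$. Since $\E\sC\to\sM$, it follows that $\sC\to\sM$ in $L^1$. The bound $\Tr\Sigma\le\|\sR^{-1}\|\,\E\{|\bm Z|^2|\bm Y,O,\Omega\}$ upgrades this to convergence in $L^2$.

\paragraph{Rotation invariance}
Let $\kappa=\sR_{12}\ne0$, and let $T$ be antisymmetric. Replacing $O$ by $e^{sT}O$ leaves the mutual information unchanged. It is equivalent to replacing the off-diagonal blocks of $\sR_d\otimes I$ by $\kappa e^{-sT}$ and $\kappa e^{sT}$. At $s=0$, \eqref{eq:hess} gives
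\[
\E\Tr(\Sigma^{12}T^2)=\kappa\,\E\{\Tr(\Sigma^{11}T^T\Sigma^{22}T)+\Tr(\Sigma^{12}T\Sigma^{12}T)\}.
\]
We sum over $T=\bm e_k\bm e_l^T-\bm e_l\bm e_k^T$ with $k<l$, using $\sum_TTNT^T=(\Tr N)I-N^T$ for any matrix $N$. This yields
\[
-d(d-1)\E\sC_{12}=\kappa d^2\,\E\det\sC+O(\E\|\Sigma\|_F^2).
\]
Thus, at every regular point with $\kappa\ne0$,
\begin{equation}
\sM_{12}+\kappa\det\sM=0.
\label{eq:ward}
\end{equation}
We also have $0\preceq\sM\preceq\sR^{-1}$, by comparison with the zero-forcing estimate.

\paragraph{Interpolation}
For $t,v\in[0,1]$ and $\theta\in[0,B]$, put
\begin{gather*}
b=1+(1-t)\theta v,\qquad\rho=\sqrt{tb},\qquad1/k=1/B+(1-t)v,\qquad\bm a=(\rho,1)^T,\\
\sR=(1-t)\theta\,\bm e_1\bm e_1^T+k\,\bm a\bm a^T,\qquad\Psi(t,\theta,v)=f(\sR)-\log(kb).
\end{gather*}
At $t=1$ one observes $O\bm x+\bm\zeta+\bm z/\sqrt B$, and $\Psi$ has a value $\Psi_1$ independent of $\theta$ and $v$. At $t=0$ the vectors $\bm x$ and $\bm\zeta$ are observed separately. Hence
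\begin{equation}
\frac12\{\Psi_1-\Psi(0,\theta,v)\}=\Delta(v)-i(\theta)+\frac12\log(1+\theta v).
\label{eq:ends}
\end{equation}

Let $0<t<1$, and suppose that $f$ is replaced in $\Psi$ by any function with gradient $\sM$ at $\sR$. Put $\kappa=k\rho>0$ and
\begin{gather*}
\chi=\kappa\,\bm e_1^T\sM\bm a,\qquad J=k-k^2\bm a^T\sM\bm a,\\
E_1=\sM_{11}-(1-\chi)v/b,\qquad E_2=J-(1-\chi)\theta/b.
\end{gather*}
The chain rule gives
\[
\dd\Psi=\sM_{11}\,\dd\{(1-t)\theta\}+J\,\dd\{(1-t)v\}+\chi\,\dd t/t-(1-\chi)\,\dd b/b.
\]
Direct expansion gives $\chi(1-\chi)-\rho^2\sM_{11}J=\kappa(\sM_{12}+\kappa\det\sM)$. Combining the two, we obtain
\begin{equation}
\begin{gathered}
\partial_\theta\Psi=(1-t)E_1,\qquad\partial_v\Psi=(1-t)E_2,\\
(1-\chi)\,\partial_t\Psi=bE_1E_2+\frac\kappa t(\sM_{12}+\kappa\det\sM).
\end{gathered}
\label{eq:pde}
\end{equation}

Now let $\sM=\nabla f(\sR+uI)$ at a regular point with $u>0$. By~\eqref{eq:ward} and $\sM\preceq(\sR+uI)^{-1}$, we can write $\sM=\{\diag(1/\sigma_1,1/\sigma_2)+k\bm a\bm a^T\}^{-1}$ with $\sigma_1,\sigma_2\in[0,\infty)$. Here a zero $\sigma_l$ is understood as a limit; it occurs when $\det\sM=0$, in which case $\sM$ is diagonal. Then $J=k/(1+k\rho^2\sigma_1+k\sigma_2)$ and $k(1-\chi)=J(1+k\sigma_2)$, so that
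\begin{equation}
0<J\le k(1-\chi).
\label{eq:J}
\end{equation}
These inequalities are affine in $\sM$, and so they survive averaging over $u$. They imply $\chi<1$. They also imply $E_2>0$ at $\theta=0$, and $E_2\le0$ at $\theta=B$, where $\theta/b=k$.

\paragraph{Upper bound}
Fix $v$ and replace $f(\sR)$ by $\epsilon^{-1}\int_\epsilon^{2\epsilon}f(\sR+uI)\,\dd u$. This changes $\Psi$ by $O(\epsilon)$. Almost every $u$ gives a regular point, so the new function is differentiable, and its gradient $\sM$ is the average of the gradients $\sM_u$. For independent uniform $u,u'$, the difference $\sM_u-\sM_{u'}$ is semidefinite. Since the determinant is a quadratic form on $2\times2$ matrices,
\[
\E\det\sM_u-\det\sM=\frac12\E\det(\sM_u-\sM_{u'})\ge0 .
\]
Averaging~\eqref{eq:ward} therefore gives $\sM_{12}+\kappa\det\sM\le0$.

Consider a maximizer of $\Psi$ over $\theta\in[0,B]$. There $E_1=0$ in the interior, $E_1\le0$ at $0$, and $E_1\ge0$ at $B$. In every case $E_1E_2\le0$, so $\partial_t\Psi\le0$ by~\eqref{eq:pde}. The continuous function $\max_\theta\Psi$ thus has nonpositive upper left derivative in $t$, and is nonincreasing. Letting $\epsilon\to0$ and using~\eqref{eq:ends}, we obtain $\Delta(v)\le\phi(v)$.

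\paragraph{Lower bound}
Now set $v=v(\theta)$, replace $f(\sR)$ by $f(\sR+uI)+u+\epsilon^2/u$, and minimize $\Psi$ over $\theta\in[0,B]$ and $u>0$. The minimum differs by $O(\epsilon)$ from that of the original $\Psi$ over $\theta$. The sum of a concave function and a smooth one is differentiable at an interior minimum. So $\sR+uI$ is regular at the minimizer, and~\eqref{eq:ward} applies.

At the minimizer, $E_1+v'(\theta)E_2$ is zero in the interior, nonnegative at $0$, and nonpositive at $B$. Since $v'\le0$, every case gives $E_1E_2\ge0$, and hence $\partial_t\Psi\ge0$. The minimum thus has nonnegative lower left derivative in $t$, and is nondecreasing. Letting $\epsilon\to0$ and using~\eqref{eq:ends} and~\eqref{eq:phi2}, we find $\theta\in[0,B]$ with $\Delta(v(\theta))\ge\phi(v(\theta))$. This proves Proposition~\ref{pr:replace} for stable sequences.

\paragraph{A variance bound}
Consider a channel $\bm Y=\Gamma\bm\xi+\bm Z$ of dimension $O(d)$, with $\|\Gamma\|=O(1)$. Let $\bm\xi$ consist of boundedly many independent blocks. Each block is either standard Gaussian or a Haar rotation of $\Theta(d)$ independent bounded variables. Given the rotations, the information density is
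\[
\iota=-\log\E_{\bm\xi'}\exp\Big(-\frac12|\bm Y-\Gamma\bm\xi'|^2\Big)-\frac12|\bm Z|^2 .
\]
For a posterior sample $\bm\xi'$, the residual $\bm Y-\Gamma\bm\xi'$ has the law of $\bm Z$. Consequently the gradients of $\iota$ in the inputs and in $\bm Z$ have mean square $O(d)$, and its gradient in each rotation has mean square $O(d^2)$. Moreover, $\frac12|\bm Y|^2$ and $\frac12|\bm Y|^2-\iota$ are convex in the inputs, also with gradients of mean square $O(d)$.

The Poincar\'e inequality holds with constant $O(1)$ for Gaussian variables and for convex functions of independent bounded variables~\cite{BLM}. It holds with constant $O(1/d)$ on $SO(d)$~\cite{Meckes}. Hence $\Var\iota=O(d)$. The same argument, applied only to $(\bm x,O,\bm Z)$, gives $\E\Var(\iota_\sR|\bm\zeta,\Omega)=O(d)$ for arbitrary $(\bm\zeta,\Omega)$ with $\E|\bm\zeta|^2=O(d)$.

\paragraph{Removal of stability from the upper bound}
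Let $\sR_1,\sR_2,\ldots$ be dense. Let $\Lambda$ list the integer parts of $\E(\iota_{\sR_l}|\bm\zeta,\Omega)$ for $l\le N_d$. Each entry is nonnegative with mean $O(d)$, and so has entropy $O(\log d)$. If $N_d\to\infty$ slowly enough, then $H(\Lambda)=o(d)$. Adding $\Lambda$ to $\Omega$ changes $d\Delta_d(v)$ by at most $H(\Lambda)$, and changes each $\iota_\sR$ by at most $2H(\Lambda)$ in $L^1$. By the variance bound, the conditional mean absolute deviation of each new $\iota_{\sR_l}/d$, given $(\Omega,\Lambda)$, tends to zero in probability.

For every value of $(\Omega,\Lambda)$, the conditional version of $\Delta_d(v)$ is at most $B/2$. Suppose that $\limsup\Delta_d(v)>\phi(v)$. Then, along a subsequence, this conditional version exceeds $\phi(v)$ by a fixed amount with probability bounded away from zero. By Markov's inequality and a diagonal choice, we can select values of $(\Omega,\Lambda)$ in these events for which $\E(|\bm\zeta|^2|\Omega,\Lambda)=O(d)$ and all the deviations tend to zero. The selected conditional models form a stable sequence that violates the upper bound. This contradiction completes the proof of Proposition~\ref{pr:replace}.

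\subsection{Proof of Proposition~\ref{pr:formula}}

Both sides of~\eqref{eq:formula} depend on $A$ only through $A^TA$. Clip the eigenvalues of this matrix to $[1/B,B]$. Since $0\le I(R+R')-I(R)\le\frac12\log\det(I+R')$ for $R'\succeq0$, each side changes by at most $\{1+P\log(1+B)\}/(2B)$. We may therefore assume that $A$ is square and $I/B\preceq A^TA\preceq BI$.

Let $\phi_c^B$ be defined by~\eqref{eq:phi} with $\theta\le B$. For $v_c\ge v_c(B)$ it equals $\phi_c$. For $v_c\le v_c(B)$ it equals $i_c(B)-\frac12\log(1+Bv_c)$, while $A^TA\preceq BI$ gives $\partial g_A/\partial v_c\le w_cB/\{2(1+Bv_c)\}$. So the objective formed with $\phi_c^B$ is nonincreasing on that interval. Hence the minima formed with $\phi_c^B$ and with $\phi_c$ coincide, and are attained where $v_c\ge v_c(B)$. This proves the last assertion of the proposition.

By~\eqref{eq:cont}, both $\phi_c^B$ and the mutual information per user are uniformly continuous under mean-square approximation of the inputs. We may therefore assume that the inputs are bounded.

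Consider one group, of size $d$, with columns $G$, rotation $O$ and input $\bm x$. Write $\bm y=GO\bm x+\bm u+\bm n$. Here $\bm u$ comes from the other groups, some of which may already have been replaced by Gaussian inputs of variance at most one. Let $\Omega$ consist of the other rotations and the component of $\bm y$ orthogonal to the range of $G$. Let $G^+$ be the pseudo-inverse. Since $G^+\bm n$ has covariance $(G^TG)^{-1}\succeq I/B$, we can write
\[
G^+\bm y=O\bm x+\bm\zeta+\bm z/\sqrt B,
\]
where $(\bm\zeta,\Omega)$ is independent of $(\bm x,O,\bm z)$ and $\E|\bm\zeta|^2\le B(B+1)d$. Replacing this group by Gaussian inputs of variance $v$ lowers the total mutual information by exactly $d\Delta_d(v)$.

Proposition~\ref{pr:replace} applies to every sequence of such models. So $\Delta_d(v)\le\phi_c(v)+o(1)$ as $d\to\infty$, uniformly over the models and over $v\in[v_c(B),1]$. Replace the groups one after another, using the minimizing variances. The errors add up to $o(K)$, and we obtain~\eqref{eq:formula}.

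If the groups are the classes, then $d=w_cK$. In this case $\iota_\sR$ is the difference of two information densities covered by the variance bound: that of $\bm Y$ together with the orthogonal component of $\bm y$, and that of this component alone. The models are therefore stable. At each of the $M$ steps we can choose $v_c$ with $\Delta_d(v_c)\ge\phi_c(v_c)-o(1)$. The mutual information per user is then at least $\Phi(\bm v)+g_A(\bm v)-o(1)$ for the resulting $\bm v$, which proves equality.

\end{document}
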